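\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\given}{\,|\,}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cfb}{C_{\mathrm{fb}}}
\newcommand{\ciid}{C_{\mathrm{iid}}}

\begin{document}

\title{Capacity of the Two-State Signal Transduction Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckford and Thomas proved that iid inputs achieve the capacity of a single
two-state receptor in discrete time, with or without feedback. We give a short,
self-contained proof of their theorem. For any input distribution, the directed
information after the first step is a weighted sum of iid information rates,
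with nonnegative weights whose total telescopes. The upper and lower bounds on
capacity both follow from this identity.
\end{abstract}

\section{Introduction}

A receptor that captures a signalling molecule learns something about its
surroundings, but it can learn nothing more until it lets the molecule go. Can
a transmitter gain by planning around these interruptions, or by watching the
receptor? For a single two-state receptor in discrete time, with all transition
probabilities strictly between 0 and 1, Eckford and Thomas \cite{eck13} showed
that it cannot: independent, identically distributed (iid) inputs achieve even
the feedback capacity. This paper gives a simpler proof of that result.

Earlier work on the question is of two kinds. The first treats the receptor
itself. The proof in \cite{eck13}, and in its journal version \cite{tho16},
rests on two outside theorems. One, from \cite{ber03}, reduces feedback inputs
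to those that depend only on the last output. The other, from \cite{che05},
reduces these to stationary inputs, once conditions of irreducibility,
aperiodicity and concavity have been checked. The extension to other receptors
in \cite{eck18} appeals to the same proof. Tahmasbi and Fekri
\cite[Remark 2]{tah15} explain informally why feedback is useless, starting
from the premise that only the last output matters.

The second kind supplies general tools. The theorem can be deduced from the
single-letter results on feedback capacity in \cite{sab17,she21}, which again
contain the reduction to stationary inputs. One can also bound feedback capacity
by solving a Bellman equation \cite{per08,kou17}, or by combining such an
equation with a test distribution on the outputs \cite{hul24}. Varshney
\cite[Thm.~1]{var26} writes the latter bound as an exact identity with a
telescoping potential.

We borrow three ideas. The formula for the iid rate, and the observation that a
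bound receptor contributes no directed information, come from \cite{eck13}.
Reading a rate as information divided by cost is the viewpoint of capacity per
unit cost \cite{ver90}. Telescoping a potential is the usual verification step
in dynamic programming. Our contribution is to notice that, with the mean time
to unbinding as the potential, the one-step inequality to be verified says only
that each iid rate is at most the largest one. We therefore need no reduction
to Markov or stationary inputs, no test distribution or optimality conditions,
no concavity argument, and no limit theorem for Markov chains.

\section{Models}

{\em Notation.} We write $X^i$ for $[X_1,\ldots,X_i]$, and use lower case for
values of random variables. Logarithms are to base 2, $\Hb$ is the binary
entropy function, and $\ind\{\cdot\}$ is an indicator.

\subsection{Physical model}

The transmitter sets the ligand concentration to be low ($\sL$) or high
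($\sH$), and the receiver sees whether the receptor is unbound ($\sU$) or bound
($\sB$). In one time step, an unbound receptor binds with probability
$\alpha_\sL$ or $\alpha_\sH$, according to the concentration. A bound receptor
unbinds with probability $\beta$ at either concentration. Each binding thus
disables the receptor for $1/\beta$ steps on average.

\subsection{Mathematical model}

The inputs are $X_i \in \{\sL,\sH\}$ and the outputs are
$Y_i \in \{\sU,\sB\}$. For $i \geq 2$, the channel law is
\begin{equation}
	\label{eqn:Channel}
	\Pr(Y_i = \sB \given x^i, y^{i-1}) =
	\begin{cases}
		\alpha_{x_i}, & y_{i-1} = \sU, \\
		1-\beta, & y_{i-1} = \sB .
	\end{cases}
\end{equation}
The law of $Y_1$ given $X_1$ is fixed but arbitrary, so the receptor may start
in either state or in a random one.

An {\em input distribution} is a sequence of conditional laws
$p(x_i \given x^{i-1}, y^{i-1})$, $i \geq 1$. It is {\em feedback-free} if these
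do not depend on $y^{i-1}$, and {\em iid} if they all equal one fixed law on
$\{\sL,\sH\}$.

For $p \in [0,1]$, to be read as the probability of input $\sH$, let
\begin{align}
	\bar\alpha(p) &= (1-p)\alpha_\sL + p\,\alpha_\sH ,
		\label{eqn:Alpha} \\
	\tau(p) &= 1 + \bar\alpha(p)/\beta , \\
	R(p) &= \frac{\Hb(\bar\alpha(p)) - (1-p)\Hb(\alpha_\sL)
		- p\,\Hb(\alpha_\sH)}{\tau(p)} .
		\label{eqn:Rate}
\end{align}
The numerator of $R(p)$ is the mutual information in one use of an unbound
receptor, so $0 \leq R(p) \leq 1$. The denominator is the mean time which that
use costs: one step, plus the expected time disabled. For $\beta > 0$ the
function $R$ is continuous, and attains its maximum $R^*$ at some
$p^* \in [0,1]$.

\section{Capacity of the two-state transduction channel}

The following is \cite[Thm.~1]{eck13}, which was stated for
$0 < \alpha_\sL,\alpha_\sH,\beta < 1$. Our proof also covers the endpoints other
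than $\beta = 0$.

\begin{theorem}
	\label{thm:main}
	If $0 \leq \alpha_\sL, \alpha_\sH \leq 1$ and $0 < \beta \leq 1$, then the
	feedback capacity, capacity, and iid capacity of the channel
	(\ref{eqn:Channel}) satisfy
	\begin{equation}
		\cfb = C = \ciid = R^* .
	\end{equation}
\end{theorem}

We first recall the three quantities. Directed information \cite{mas90} is
\begin{equation}
	\label{eqn:Directed}
	I(X^n \to Y^n) = \sum_{i=1}^n I(X^i; Y_i \given Y^{i-1}) ,
\end{equation}
and, as in \cite{eck13}, $\cfb$ is the largest limiting value of
$\frac{1}{n} I(X^n \to Y^n)$ over all input distributions. Likewise, $C$ and
$\ciid$ are the largest limiting values of $\frac{1}{n} I(X^n;Y^n)$ over
feedback-free and iid input distributions, respectively. Our bounds are uniform
in the input distribution, so it does not matter whether one uses upper or lower
limits, or maximizes before or after the limit.

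Without feedback, $H(Y_i \given X^n, Y^{i-1}) = H(Y_i \given X^i, Y^{i-1})$, and
the chain rule gives $I(X^n;Y^n) = I(X^n \to Y^n)$. The three capacities
therefore maximize the same quantity over nested sets, and
\begin{equation}
	\label{eqn:Order}
	\ciid \leq C \leq \cfb .
\end{equation}

Now take any input distribution, and let $b_i = \Pr(Y_i = \sB)$. We charge each
unbound step its full mean cost in advance, and charge bound steps nothing. That
is, for $i \geq 2$ we define two functions of $Y^{i-1}$:
\begin{align}
	P_i &= \Pr(X_i = \sH \given Y^{i-1}) , \\
	T_i &= \tau(P_i) \, \ind\{Y_{i-1} = \sU\} \;\geq\; 0 .
\end{align}

\begin{lemma}
	\label{lem:Step}
	If $\beta > 0$, then for every input distribution and every $i \geq 2$,
	\begin{align}
		I(X^i; Y_i \given Y^{i-1}) &= \E[\, T_i \, R(P_i) \,] ,
			\label{eqn:Info} \\
		\E[T_i] &= 1 + (b_i - b_{i-1})/\beta .
			\label{eqn:Time}
	\end{align}
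\end{lemma}
\begin{IEEEproof}
	It suffices to show that, on each event $Y^{i-1} = y^{i-1}$ of positive
	probability,
	\begin{gather}
		I(X^i; Y_i \given Y^{i-1} = y^{i-1}) = T_i \, R(P_i) ,
			\label{eqn:InfoPoint} \\
		1 + \frac{\Pr(Y_i = \sB \given y^{i-1}) - \ind\{y_{i-1} = \sB\}}{\beta}
			= T_i ,
			\label{eqn:TimePoint}
	\end{gather}
	since averaging over $y^{i-1}$ then gives (\ref{eqn:Info}) and
	(\ref{eqn:Time}).

	If $y_{i-1} = \sU$, then $Y_i = \sB$ has probability $\alpha_{x_i}$ given
	$x^i$, and probability $\bar\alpha(P_i)$ after averaging over $x^i$. So the
	left side of (\ref{eqn:InfoPoint}) is the numerator of $R(P_i)$, which is
	$\tau(P_i) R(P_i)$, and the left side of (\ref{eqn:TimePoint}) is
	$\tau(P_i)$.

	If $y_{i-1} = \sB$, then $Y_i = \sB$ has probability $1-\beta$ whatever
	$x^i$ is. So both left sides are zero, as is $T_i$.
\end{IEEEproof}

The theorem follows by summing over time.

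\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
	Since $T_i \geq 0$ and $R(P_i) \leq R^*$, Lemma \ref{lem:Step} gives
	\begin{align}
		I(X^n \to Y^n)
		&= I(X_1;Y_1) + \sum_{i=2}^n \E[\, T_i \, R(P_i) \,] \nonumber \\
		&\leq I(X_1;Y_1) + R^* \Big( n - 1 + \frac{b_n - b_1}{\beta} \Big) .
		\label{eqn:Main}
	\end{align}
	Equality holds for the iid input with $\Pr(X_i = \sH) = p^*$, because then
	$P_i = p^*$ for every $i$. As $I(X_1;Y_1)$, $R^*$, $b_1$ and $b_n$ all lie
	in $[0,1]$, the last line is within $1 + 1/\beta$ of $nR^*$. Dividing by $n$
	and letting $n \to \infty$ yields $\cfb \leq R^* \leq \ciid$. Together with
	(\ref{eqn:Order}), this proves the theorem.
\end{IEEEproof}

The same proof applies to any finite set of concentrations, which is the setting
of \cite[Thm.~2]{tho16}. Let $p$ be a probability vector on that set, take the
averages in (\ref{eqn:Alpha}) and (\ref{eqn:Rate}) with respect to $p$, and let
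$P_i$ be the conditional law of $X_i$ given $Y^{i-1}$.

Finally, the extreme case at the end of \cite{eck13} can now be evaluated
without a limit. If $\alpha_\sL = 0$ and $\alpha_\sH = \beta = 1$, then
$R(p) = \Hb(p)/(1+p)$. With $\phi = (1+\sqrt{5})/2$ we have
$\phi^{-2} + \phi^{-1} = 1$, so Gibbs' inequality gives
\begin{equation}
	\Hb(p) \leq p \log \phi^2 + (1-p) \log \phi = (1+p) \log \phi ,
\end{equation}
with equality at $p = \phi^{-2}$. Hence $C = \log \phi$, attained at
$p^* = 2 - \phi \approx 0.381966$. (The arXiv text of \cite{eck13} has
$\beta \to 0$ and $\phi - 1$ here; these should read $\beta \to 1$ and
$2 - \phi$.)

\appendix

The proof above is complete, and does not use this appendix. For readers who
prefer to define capacity by codes, we record the standard argument that this
gives the same value $R^*$, under the hypotheses of Theorem \ref{thm:main}.

{\em Converse.} Consider a feedback code with a message $M$ uniform on $K$
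values, and with error probability $\epsilon$. Each $X_i$ is a function of
$(M,Y^{i-1})$, and $Y_i$ is conditionally independent of $M$ given
$(X^i,Y^{i-1})$. The chain rule therefore gives $I(M;Y^n) = I(X^n \to Y^n)$. By
Fano's inequality and (\ref{eqn:Main}),
\begin{equation}
	(1-\epsilon) \log K \leq nR^* + 2 + 1/\beta ,
\end{equation}
so no rate above $R^*$ is achievable.

{\em Achievability.} Use the iid input with parameter $p^*$, and let
$J_n = \log [\, p(Y^n \given X^n)/p(Y^n) \,]$. Shannon's random coding bound
\cite{sha57} states that, for every $\gamma > 0$, a code of $K$ words drawn
independently from the law of $X^n$ has expected error probability at most
\begin{equation}
	\label{eqn:Shannon}
	\Pr(J_n \leq \log K + \gamma) + 2^{-\gamma} .
\end{equation}
With iid inputs the output is a Markov chain, so
\begin{equation}
	J_n = J_1 + \sum_{i=2}^n
	\log \frac{p(Y_i \given X_i, Y_{i-1})}{p(Y_i \given Y_{i-1})} .
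\end{equation}
The summand is a fixed bounded function of the finite Markov chain
$(Y_{i-1},X_i,Y_i)$, taken on the triples $(y',x,y)$ with
$p(x)p(y \given x,y') > 0$. Since $\beta > 0$, each such triple with $y' = \sU$
can be reached from every state, so the chain has just one recurrent class. By
the law of large numbers for finite Markov chains, $J_n/n$ converges almost
surely to a constant. By bounded convergence, that constant is
$\lim \frac{1}{n} I(X^n;Y^n)$, which is $R^*$ by the equality case of
(\ref{eqn:Main}). Taking $K = \lceil 2^{nr} \rceil$ and $\gamma = \sqrt{n}$ in
(\ref{eqn:Shannon}) shows that iid random codes achieve every rate
$0 \leq r < R^*$ without feedback.

\end{document}
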